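\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newcommand{\C}{\mathbb C}
\newcommand{\seq}[1]{\{#1_n\}_n}
\newcommand{\GLT}{\sim_{GLT}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}{Conjecture}

\title{Elementary Proofs for Small Perturbations\\ of Normal and Hermitian Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

By a \textit{matrix-sequence} we mean a family $\seq A$ with $A_n\in\C^{n\times n}$. Let $f$ be a measurable complex function on a set $\Omega\subseteq\mathbb R^q$ of Lebesgue measure $0<l(\Omega)<\infty$. We call $f$ a \textit{spectral symbol} of $\seq A$, and write $\seq A\sim_\lambda f$, if
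\[
\frac1n\sum_{i=1}^nF(\lambda_i(A_n))\longrightarrow\frac1{l(\Omega)}\int_\Omega F(f(x))\,dx
\]
for all $F$ in the space $C_c(\C)$ of compactly supported continuous functions. Two sequences are \textit{equally distributed}, written $\seq A\approx\seq B$, if
\[
\sum_{i=1}^nF(\lambda_i(A_n))-\sum_{i=1}^nF(\lambda_i(B_n))=o(n)\qquad\forall F\in C_c(\C).
\]
This is an equivalence relation, and equivalent sequences have the same spectral symbols, if they have any.

We ask which perturbations leave a symbol unchanged. Their size is measured by the Schatten norms $\|\cdot\|_p$, with $\|\cdot\|=\|\cdot\|_\infty$ the spectral norm. For Hermitian sequences the following is known.

\begin{theorem}\label{old:herm}
Let $X_n$ be Hermitian, with $\seq X\sim_\lambda f$. Either condition below gives $\{X_n+Y_n\}_n\sim_\lambda f$.
\begin{itemize}
\item $\|Y_n\|_1=o(n)$, and $\|X_n\|,\|Y_n\|$ are bounded (Golinskii and Serra-Capizzano \cite{GS}).
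\item $\|Y_n\|_2=o(\sqrt n)$ (Barbarino and Serra-Capizzano \cite{BS}).
\end{itemize}
\end{theorem}

Barbarino \cite{Bar} proved a counterpart for normal sequences. It involves zero-distributed sequences, which are recalled in Section \ref{sec:zero}.

\begin{theorem}[{\cite[Lemma 5.1]{Bar}}]\label{old:normal}
Let $X_n$ be normal, with $\seq X\sim_\lambda f$. Each condition below gives $\{X_n+Y_n\}_n\sim_\lambda f$.
\begin{itemize}
\item Every $X_n+Y_n$ is normal and $\seq Y$ is zero-distributed.
\item $\|Y_n\|_p=o(1)$ for some $p\in[1,2]$.
\item $\|Y_n\|_p=o(n^{2/p-1})$ for some $p\in[2,\infty]$.
\end{itemize}
\end{theorem}

The same paper is built around two conjectures, which it leaves open.

\begin{conjecture}\label{c1}
If $X_n$ are Hermitian, $\seq X\sim_\lambda f$ and $\|Y_n\|_1=o(n)$, then $\{X_n+Y_n\}_n\sim_\lambda f$.
\end{conjecture}

\begin{conjecture}\label{c2}
If $\seq A\sim_\lambda f$ and $\|\Im(A_n)\|_1=o(n)$, then $\{\Re(A_n)\}_n\sim_\lambda f$.
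\end{conjecture}

No statement of \cite{Bar} is singled out as its main theorem. Its principal results are Theorem \ref{old:normal} and the equivalences between several forms of the conjectures \cite[Lemmas 4.1 and 4.2]{Bar}. We derive all of these, and the two conjectures themselves, from one theorem.

\begin{theorem}\label{main}
Let $X_n$ be normal matrices, and suppose that one of the following holds.
\begin{enumerate}
\item Every $X_n+Y_n$ is normal and $\seq Y$ is zero-distributed.
\item Every $X_n$ is Hermitian and $\|Y_n\|_1=o(n)$.
\item $\|Y_n\|_2=o(1)$.
\end{enumerate}
Then $\{X_n+Y_n\}_n\approx\seq X$.
\end{theorem}

Case 2 contains Theorem \ref{old:herm}, because $\|Y_n\|_1\le\sqrt n\|Y_n\|_2$. The proof of all three cases takes about a page and needs only textbook linear algebra.

In \cite{Bar}, the first case of Theorem \ref{old:normal} rests on two lemmas of \cite{NF}, which recover the symbol of a normal sequence from the singular values of all its shifts. The other cases rest on eigenvalue matching inequalities quoted from \cite{Bhatia} and on a metric description of symbols from \cite{SM}. The equivalences use a theorem of \cite{SM} that rearranges diagonal sequences into Generalized Locally Toeplitz (GLT) sequences. We need none of these tools. Perturbed normal sequences are also treated in \cite{BG}, a later version of \cite{NF} whose proofs we have not examined.

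Several of our ideas are borrowed. Lemma \ref{chord} uses the doubly stochastic matrix of Hoffman and Wielandt \cite{HW} together with the chordal distance, a combination that goes back to Elsner and Sun \cite{ES}. Working in a Schur basis of the perturbed matrix is the method of Kahan \cite{Kahan} and Sun \cite{Sun}, and the computation for case 3 is Sun's. For Hermitian matrices and $1<p<\infty$ there are dimension-free eigenvalue bounds due to Gil'; see \cite[Lemma 4.1]{CM}.

Lemma \ref{tri} is a weak form of Macaev's theorem that triangular truncation has weak type $(1,1)$; see \cite{GK} and \cite[Section 8]{AP}. Passing to a triangular matrix with positive real part is a familiar step in proofs of such estimates, for instance in \cite{Ran}. We have not found a published proof of the conjectures, but they could also be deduced from Macaev's theorem, and we claim no priority for that route. Here a one-line determinant inequality takes its place.

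\section{Prerequisites}

We write $\Re(A)=(A+A^H)/2$ and $\Im(A)=(A-A^H)/(2\ii)$. Singular values are ordered as $\sigma_1(A)\ge\sigma_2(A)\ge\dots$, with $\sigma_i(A)=0$ for $i>n$. Besides the spectral theorem and the Schur form, we use the standard inequalities \cite{Bhatia}
\begin{equation}\label{sv}
\sigma_{i+j+1}(A+B)\le\sigma_{i+1}(A)+\sigma_{j+1}(B),\qquad \sigma_i(RAS)\le\|R\|\,\sigma_i(A)\,\|S\|,
\end{equation}
and the fact that $\det P\le\det(P+Q)$ for positive semidefinite $P,Q$. Inside proofs the index $n$ is often omitted.

\subsection{Zero-Distributed Sequences}\label{sec:zero}

Let $\nu_\ve(A)$ be the number of singular values of $A$ that exceed $\ve$. A sequence $\seq Z$ is \textit{zero-distributed} if
\[
\nu_\ve(Z_n)=o(n)\qquad\forall\ve>0.
\]
This agrees with the usual requirement that $\frac1n\sum_iF(\sigma_i(Z_n))\to F(0)$ for all $F\in C_c(\mathbb R)$. For one direction, test with $F(t)=\max\{0,1-|t|/\ve\}$. For the other, use that $F$ is bounded and continuous at $0$. We need two properties.
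\begin{itemize}
\item[(Z1)] Adjoints and linear combinations of zero-distributed sequences are zero-distributed. For sums, \eqref{sv} gives $\nu_{2\ve}(A+B)\le\nu_\ve(A)+\nu_\ve(B)$.
\item[(Z2)] If $\sum_i\varphi(\sigma_i(Z_n))=o(n)$ for a strictly increasing $\varphi:[0,\infty)\to[0,\infty)$, then $\seq Z$ is zero-distributed. Indeed, the sum is at least $\varphi(\ve)\nu_\ve(Z_n)$.
\end{itemize}

\subsection{GLT Sequences}

Some statements of \cite{Bar} assume that a sequence has a GLT symbol, written $\seq A\GLT f$. To translate this hypothesis in Corollary \ref{six}, and nowhere else, we use two basic properties from \cite{book}.
\begin{itemize}
\item[(G1)] If $\seq A\GLT f$ and $\seq Z$ is zero-distributed, then $\{A_n+Z_n\}_n\GLT f$.
\item[(G2)] If $\seq A\GLT f$ and every $A_n$ is Hermitian, then $\seq A\sim_\lambda f$.
\end{itemize}

\section{The Problem}

We first prove case 1 of Theorem \ref{main}. The other two cases reduce to it when $X_n+Y_n$ is replaced by the diagonal of its Schur form.

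\subsection{Some Counterexamples}

An example from \cite{Bar} shows the role of the hypotheses. Let $J_n$ be the nilpotent upper Jordan block, and put $X_n=J_n+e_ne_1^T$ and $Y_n=-e_ne_1^T$. Then $X_n$ is unitary and $X_n+Y_n$ is nilpotent, although every Schatten norm of $Y_n$ equals $1$. So the normality of the sum cannot be dropped in case 1, ``Hermitian'' cannot be weakened to ``normal'' in case 2, and $o(1)$ cannot become $O(1)$ in case 3. The choice $X_n=0$, $Y_n=I$ rules out $O(n)$ in case 2.

\subsection{Chordal Distance}

Recall that
\[
\chi(z,w)=\frac{|z-w|}{\sqrt{1+|z|^2}\sqrt{1+|w|^2}}
\]
is the chordal distance on the Riemann sphere. Its denominator lets us handle unbounded sequences without truncating them.

\begin{lemma}\label{chord}
If $A_n,B_n$ are normal and $\{A_n-B_n\}_n$ is zero-distributed, then $\seq A\approx\seq B$.
\end{lemma}

\begin{proof}
Write $A=U\Lambda U^H$ and $B=VMV^H$, with $U,V$ unitary, $\Lambda=\diag(\lambda_i)$ and $M=\diag(\mu_j)$. Put $W=U^HV$, $R=(I+\Lambda^H\Lambda)^{-1/2}$, $S=(I+M^HM)^{-1/2}$, and
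\[
G=RU^H(A-B)VS=(R\Lambda)WS-RW(MS),\qquad\text{so that}\quad |g_{ij}|=|w_{ij}|\,\chi(\lambda_i,\mu_j).
\]
The matrices $R$, $S$, $R\Lambda$, $MS$ have norm at most $1$. Hence the first expression for $G$ gives $\sigma_i(G)\le\sigma_i(A-B)$, and the second gives $\|G\|\le2$. It follows that $\|G\|_2^2\le n\eta^2+4\nu_\eta(A-B)$ for every $\eta>0$, so $\|G\|_2^2=o(n)$.

Fix $F\in C_c(\C)$ and $\ve>0$. Since $F$ extends continuously to the sphere, there is $\delta>0$ such that $|F(z)-F(w)|\le\ve$ whenever $\chi(z,w)\le\delta$. With $C=2\max|F|/\delta^2$ we get
\[
|F(z)-F(w)|\le\ve+C\chi(z,w)^2\qquad\forall z,w\in\C.
\]
As $W$ is unitary, every row and column of $[\,|w_{ij}|^2\,]$ sums to $1$. Therefore
\[
\Big|\sum_iF(\lambda_i)-\sum_jF(\mu_j)\Big|
=\Big|\sum_{i,j}|w_{ij}|^2\big(F(\lambda_i)-F(\mu_j)\big)\Big|
\le\ve n+C\|G\|_2^2=\ve n+o(n),
\]
and $\ve$ is arbitrary.
\end{proof}

\subsection{Triangular Parts}

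Let $\Delta(Y)$ be the diagonal part of $Y$, and let $L(Y)$ be its strictly lower triangular part.

\begin{lemma}\label{tri}
If $\|Y_n\|_1=o(n)$, then $\{\Delta(Y_n)\}_n$ and $\{L(Y_n)\}_n$ are zero-distributed.
\end{lemma}

\begin{proof}
Splitting $\Re(Y)$ and $\Im(Y)$ into positive and negative parts gives $Y=P_1-P_2+\ii P_3-\ii P_4$, where each $P_j$ is positive semidefinite with trace at most $\|Y\|_1$. By (Z1) and the linearity of $\Delta$ and $L$, we may assume that $Y$ is positive semidefinite.

The singular values of $\Delta(Y)$ are then the numbers $y_{ii}\ge0$. Their sum is $\tr Y=o(n)$, so $\Delta(Y)$ is zero-distributed by (Z2).

The triangular matrix $T=L(Y)+\frac12\Delta(Y)$ satisfies $T+T^H=Y$, and so $(I+T)^H(I+T)=I+T^HT+Y$. Consequently
\[
\prod_i\big(1+\sigma_i(T)^2\big)=\det(I+T^HT)\le|\det(I+T)|^2=\prod_i\Big(1+\frac{y_{ii}}2\Big)^2\le e^{\tr Y}.
\]
By (Z2) with $\varphi(t)=\log(1+t^2)$, the matrices $T$ form a zero-distributed sequence. By (Z1), so do the matrices $L(Y)=T-\frac12\Delta(Y)$.
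\end{proof}

\subsection{Schur Form}

\begin{proof}[Proof of Theorem \ref{main}]
Case 1 is Lemma \ref{chord}.

In the other cases, conjugating $X$ and $Y$ by the same unitary matrix changes neither the hypotheses nor the conclusion. We may thus suppose that $X+Y$ is upper triangular, that is, $x_{ij}=-y_{ij}$ for $i>j$. The matrix $D=\Delta(X+Y)$ is normal and has the same eigenvalues as $X+Y$. By Lemma \ref{chord}, it suffices to show that the matrices $Z=D-X$ form a zero-distributed sequence. Their entries are
\[
z_{ij}=y_{ij}\quad(i\ge j),\qquad z_{ij}=-x_{ij}\quad(i<j).
\]

\noindent\textit{Case 2.} For $i<j$ we have $-x_{ij}=-\overline{x_{ji}}=\overline{y_{ji}}$. Hence $Z=L(Y)+\Delta(Y)+L(Y)^H$, and we conclude by Lemma \ref{tri} and (Z1).

\medskip
\noindent\textit{Case 3.} The diagonal of the identity $XX^H=X^HX$ reads $\sum_j|x_{ij}|^2=\sum_j|x_{ji}|^2$. Multiplying by the index $i$ and summing over it gives $\sum_{i,j}(j-i)|x_{ij}|^2=0$. Hence
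\[
\sum_{i<j}|x_{ij}|^2\le\sum_{i<j}(j-i)|x_{ij}|^2=\sum_{i>j}(i-j)|y_{ij}|^2\le(n-1)\|Y\|_2^2.
\]
Thus $\|Z\|_2^2\le n\|Y\|_2^2=o(n)$, and we conclude by (Z2) with $\varphi(t)=t^2$.
\end{proof}

\section{Equivalent Statements}

We now show that every statement compared in \cite[Lemmas 4.1 and 4.2]{Bar} is true. In particular, all the implications asserted in those lemmas hold.

\begin{corollary}\label{conj}
If $\|\Im(A_n)\|_1=o(n)$, then $\seq A\approx\{\Re(A_n)\}_n$. Conjectures \ref{c1} and \ref{c2} are both true.
\end{corollary}

\begin{proof}
Conjecture \ref{c1} is contained in case 2 of Theorem \ref{main}. The same case, with $X_n=\Re(A_n)$ and $Y_n=\ii\Im(A_n)$, gives the first assertion and therefore Conjecture \ref{c2}.
\end{proof}

Lemma 4.1 of \cite{Bar} says that the two conjectures together are equivalent to the next statement. It involves the quantity
\[
d_H(\seq A,\seq B)=\limsup_np\big(\Re(A_n)-\Re(B_n)\big)+\limsup_n\frac{\|\Im(A_n)\|_1}n+\limsup_n\frac{\|\Im(B_n)\|_1}n,
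\]
where $p(Z)=\min_{1\le i\le n+1}\{(i-1)/n+\sigma_i(Z)\}$.

\begin{corollary}
If $d_H(\seq A,\seq B)=0$ and $\seq A\sim_\lambda f$, then $\seq B\sim_\lambda f$.
\end{corollary}

\begin{proof}
If $p(Z)\le\ve$, then $\nu_\ve(Z)\le np(Z)$. So $\{\Re(A_n)-\Re(B_n)\}_n$ is zero-distributed, and Corollary \ref{conj} and Lemma \ref{chord} give
\[
\seq A\approx\{\Re(A_n)\}_n\approx\{\Re(B_n)\}_n\approx\seq B.\qedhere
\]
\end{proof}

The six statements of \cite[Lemma 4.2]{Bar} are the following, in their original order.

\begin{corollary}\label{six}
Let $\|Y_n\|_1=o(n)$. Then $\{X_n+Y_n\}_n\sim_\lambda f$ in each of these situations.
\begin{enumerate}
\item $X_n$ are Hermitian and $\seq X\sim_\lambda f$.
\item $X_n$ are Hermitian and $\seq X\GLT f$.
\item $\seq X\GLT f$, $\|\Im(X_n)\|_1=o(n)$ and $Y_n=0$.
\item As in 2, with $X_n$ real diagonal and $Y_n$ skew-Hermitian.
\item As in 1, with $Y_n$ diagonal and purely imaginary.
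\item As in 2, with $Y_n$ diagonal and purely imaginary.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement 1 is Conjecture \ref{c1}, and 2 follows from it by (G2). Statements 4, 5 and 6 are special cases of these two. In 3, the sequence $\{\ii\Im(X_n)\}_n$ is zero-distributed by (Z2), so $\{\Re(X_n)\}_n\GLT f$ by (G1). Now apply 2 to the sum $\Re(X_n)+\ii\Im(X_n)$.
\end{proof}

\section{Perturbation of Normal Sequences}

Theorem \ref{old:normal} follows as well, under a weaker hypothesis when $p>2$.

\begin{corollary}\label{normal}
Let $X_n$ be normal, with $\seq X\sim_\lambda f$. Each condition below gives $\{X_n+Y_n\}_n\sim_\lambda f$.
\begin{enumerate}
\item Every $X_n+Y_n$ is normal and $\seq Y$ is zero-distributed.
\item $\|Y_n\|_p=o(1)$ for some $p\in[1,2]$.
\item $\|Y_n\|_p=o(n^{1/p-1/2})$ for some $p\in[2,\infty]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition 1 is case 1 of Theorem \ref{main}. For $p\le2$ we have $\|Y_n\|_2\le\|Y_n\|_p$, and for $p\ge2$ H\"older's inequality gives $\|Y_n\|_2\le n^{1/2-1/p}\|Y_n\|_p$. So conditions 2 and 3 each imply $\|Y_n\|_2=o(1)$, which is case 3 of the theorem.
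\end{proof}

Since $2/p-1\le1/p-1/2$ for $p\ge2$, the corollary contains Theorem \ref{old:normal} in full. In the spectral norm it allows perturbations of size $o(n^{-1/2})$ in place of $o(n^{-1})$.

For completeness, we add the result of \cite[Theorem 3.7]{Bar}, which assumes no normality: if $\seq A\sim_\lambda f$, there are $\ve_n>0$, depending on $A_n$, such that $\|Y_n\|\le\ve_n$ for all $n$ implies $\{A_n+Y_n\}_n\sim_\lambda f$. The roots of a monic polynomial depend continuously on its coefficients. We can therefore choose $\ve_n$ so that the eigenvalues of $A_n$ and $A_n+Y_n$ can be paired within distance $1/n$. Every $F\in C_c(\C)$ is uniformly continuous, so $\{A_n+Y_n\}_n\approx\seq A$.

\begin{thebibliography}{99}
\footnotesize

\bibitem{AP}
{\sc Aleksandrov A., Peller V.}
{\em Triangular projection on $S_p$, $0<p<1$, and related inequalities.}
arXiv:2207.02975 (2022).

\bibitem{Bar}
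{\sc Barbarino G.}
{\em Conjectures on Perturbations of Hermitian Sequences.}
arXiv:1808.05555 (2018).

\bibitem{NF}
{\sc Barbarino G.}
{\em Normal Form for GLT Sequences.}
arXiv:1805.08708, version of 2018.

\bibitem{SM}
{\sc Barbarino G.}
{\em Spectral Measures.}
In: Structured Matrices in Numerical Linear Algebra, Springer INdAM Series 30 (2019).

\bibitem{BG}
{\sc Barbarino G., Garoni C.}
{\em Normal form for GLT sequences, functions of normal GLT sequences, and spectral distribution of perturbed normal matrices.}
arXiv:1805.08708, later version.

\bibitem{BS}
{\sc Barbarino G., Serra-Capizzano S.}
{\em Non-Hermitian perturbations of Hermitian matrix-sequences and applications to the spectral analysis of the numerical approximation of partial differential equations.}
Numer. Linear Algebra Appl. 27 (2020) e2286.

\bibitem{Bhatia}
{\sc Bhatia R.}
{\em Matrix Analysis.}
Springer, New York (1997).

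\bibitem{CM}
{\sc Colbrook M. J., Marletta M.}
{\em No Spectral Invisibility for Dissipative Barrier Truncations in Any Dimension.}
arXiv:2607.22120 (2026).

\bibitem{ES}
{\sc Elsner L., Sun J.-G.}
{\em Perturbation theorems for the generalized eigenvalue problem.}
Linear Algebra Appl. 48 (1982) 341--357.

\bibitem{book}
{\sc Garoni C., Serra-Capizzano S.}
{\em Generalized Locally Toeplitz Sequences: Theory and Applications (Volume I).}
Springer, Cham (2017).

\bibitem{GK}
{\sc Gohberg I. C., Krein M. G.}
{\em Theory and Applications of Volterra Operators in Hilbert Space.}
Amer. Math. Soc., Providence (1970).

\bibitem{GS}
{\sc Golinskii L., Serra-Capizzano S.}
{\em The asymptotic properties of the spectrum of nonsymmetrically perturbed Jacobi matrix sequences.}
J. Approx. Theory 144 (2007) 84--102.

\bibitem{HW}
{\sc Hoffman A. J., Wielandt H. W.}
{\em The variation of the spectrum of a normal matrix.}
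Duke Math. J. 20 (1953) 37--39.

\bibitem{Kahan}
{\sc Kahan W.}
{\em Spectra of nearly Hermitian matrices.}
Proc. Amer. Math. Soc. 48 (1975) 11--17.

\bibitem{Ran}
{\sc Randrianantoanina N.}
{\em Hilbert transform associated with finite maximal subdiagonal algebras.}
J. Austral. Math. Soc. Ser. A 65 (1998) 388--404.

\bibitem{Sun}
{\sc Sun J.-G.}
{\em On the variation of the spectrum of a normal matrix.}
Linear Algebra Appl. 246 (1996) 215--223.

\end{thebibliography}
\end{document}
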